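# Equilibrium Matching: From Flux Imbalance to the Exact Worst-Case Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Beckmann Transport Models replace the loss of Equilibrium Matching (EqM) by one whose autonomous flow is exact. We determine how much this correction can gain. Consider bounded, separated atomic targets of entropy at most $H$ in $\mathbb R^d$, and a schedule that vanishes at the data with exponent $\kappa$. When $H\gg\sqrt d$, the worst-case total variation bias of the population EqM flow is
$$(1+o(1))\,\bigl(1-e^{-\kappa H/d}\bigr).$$
The lower bound is a relay of random codes on which EqM sends this entire fraction of its samples to one atom of negligible weight. The upper bound follows from a Li–Yau-type inequality for the EqM current, which need not be a gradient. For power schedules and smaller entropy, the worst case has order $d^{-1/2}$, and two atoms attain it.

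## 1 Introduction

Flow matching (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023) learns a drift by regression on the velocity of an interpolant between noise and data. Equilibrium Matching (Wang and Du, 2025) removes the time input and multiplies the regression target by a schedule that vanishes at the data.

Lee et al. (2026) showed that the first change preserves the endpoint law and the second need not. Without the schedule, the autonomous current satisfies Beckmann's divergence constraint and transports exactly onto smooth targets of codimension at least two. With the schedule, the constraint fails. Their correction, an instance of Beckmann Transport Models (BTM), reduces the weight error twentyfold on five atoms in the plane. On ImageNet it moves the FID only from 1.90 to 1.87. This leaves a quantitative question: *how large can the bias removed by BTM be in high dimension?*

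We show that the answer is set by the entropy of the target per coordinate. Our **main contributions** are as follows.

- We find the worst-case bias of EqM, including its leading constant (Theorem 1). The formula holds for the power, linear and truncated schedules, and depends only on their terminal exponent.
- We prove a non-asymptotic bound on the bias (Theorem 2). In particular, uncorrected EqM is asymptotically exact on bounded, separated data sets of size $e^{o(d)}$.
- We construct targets that attain the bound by collapsing onto one light atom (Theorem 3).
- For power schedules, we show that on a subspace the bias can be removed by changing only the initial law. We also give a finite-time guarantee for manifold targets (Propositions 1 and 2).

### 1.1 Related work

**Equilibrium Matching and its corrections.** Wang and Du (2025) show that training points are locally attracting for the linear schedule, but do not determine the masses of their basins. Lee et al. (2026) identify the failure of the divergence constraint and measure the bias in two dimensions. Lin et al. (2026) trace it to a missing weight in the loss. We know of no earlier upper bound on this bias, or lower bound in high dimension.

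**Noise-unconditioned models.** Sun et al. (2025) and Sahraee-Ardakan et al. (2026) study why the noise level can be omitted. Kadkhodaie et al. (2026) prove a guarantee for a stochastic sampler, using the fact that the noise level can be estimated from one point. Their relative entropy bound contains a term of order $n^3/d$ for intrinsic dimension $n$, with a factor that diverges as the injected noise vanishes. We also use an estimator of the noise level, but control it along deterministic trajectories.

**Analytic and information-theoretic tools.** Lemma 2 adapts the flow-tube computation of Lee et al. (2026) to a current with distributed sinks. Lemma 3 is modeled on the inequality of Li and Yau (1986) and on the superposition principle for Riesz potentials of Crandall and Zhang (2003). In both, an identity for one kernel becomes an inequality for mixtures. The relay uses soft covering (Wyner, 1975; Han and Verdú, 1993), through the truncation argument of Cuff (2013). Using the distance to a subspace as a clock, as in Proposition 1, is familiar from PFGM++ (Xu et al., 2023).

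## 2 The EqM flow and its bias

We index the interpolant by its noise level $a=1-s$:
$$I_a=ax_0+(1-a)x_1,\qquad x_0\sim\mu_0,\quad x_1\sim\mu_1\ \text{ independent}.$$
The population EqM drift is
$$\tilde b=\operatorname*{arg\,min}_b\ \mathbb E_{a\sim U[0,1],x_0,x_1}\bigl|b(I_a)-c(a)(x_1-x_0)\bigr|^2 .$$

> **Assumption 1 (Gaussian source and atomic target).** The base $\mu_0$ is standard Gaussian, with density $\gamma$. The target is $\mu_1=\sum_{j=1}^Np_j\delta_{y_j}$, with $N\ge2$, $p_j>0$, $|y_j|\le K\sqrt d$, and $|y_i-y_j|\ge\Delta$ for $i\ne j$. Here $K\ge1$ and $0<\Delta\le1$.

> **Assumption 2 (Schedule with terminal exponent $\kappa$).** The schedule is $c(a)=\exp\bigl(-\int_a^1k(a')\,da'/a'\bigr)$. The function $k:(0,\infty)\to[0,1]$ is nonincreasing, vanishes on $(1,\infty)$, and has $\kappa:=k(0+)>0$.

This includes the power schedules $c(a)=a^\kappa$ tested by Lee et al. It also includes the linear and truncated schedules $c(a)=\min(1,a/a_0)$ of Wang and Du, for which $\kappa=1$.

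Let $\mathcal B_j$ be the set of points whose forward orbit under $\tilde b$ converges to $y_j$, and let $\tilde p_j=\mu_0(\mathcal B_j)$. Define
$$\operatorname{Bias}(\mu_1)=\sum_j(p_j-\tilde p_j)_+,\qquad H(\mu_1)=\sum_jp_j\log(1/p_j).$$
The bias is the total variation distance between $\mu_1$ and the endpoint law, where orbits that converge to no atom count as errors. For the BTM drift it is zero (Lee et al., 2026, Proposition 1).

### 2.1 The worst case

Let $\mathsf B_d(H)$ be the supremum of the bias over targets in $\mathbb R^d$ with $K=\Delta=1$ and entropy at most $H$.

> **Theorem 1 (Exact worst-case bias).** Fix a schedule satisfying Assumption 2, and let $d\to\infty$.
>
> 1. If $H_d/\sqrt d\to\infty$, then $\mathsf B_d(H_d)=(1+o(1))\bigl(1-e^{-\kappa H_d/d}\bigr)$.
> 2. If $c(a)=a^\kappa$ and $\log2\le H_d=O(\sqrt d)$, then $\mathsf B_d(H_d)\asymp d^{-1/2}$.

The theorem combines Theorems 2 and 3 with Proposition 1; see the end of Appendix D.

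### 2.2 An entropy bound

> **Theorem 2 (Entropy controls the bias).** Under Assumptions 1–2, there are $C$ and $d_0$ depending only on $K$ such that, for $d\ge d_0$,
> $$\operatorname{Bias}(\mu_1)\le1-e^{-\kappa H(\mu_1)/d}+C\kappa\Bigl(\frac1{\sqrt d}+\frac{\log(1/\Delta)}d\Bigr).$$

Let $\phi_{a,y}$ be the density of $I_a$ given $x_1=y$. Write $z=y-x$, and for a function $f(a,y,x)$ set
$$[f](x)=\int\!\!\int_0^1f\,c(a)\,\phi_{a,y}(x)\,\frac{da}a\,\mu_1(dy),\qquad\lambda=[1],\qquad J=[z].$$
On the event $I_a=x$ we have $x_1-x_0=(x_1-x)/a$, so $\tilde b$ is a positive multiple of $J$. We may therefore study
$$\dot X_t=v(X_t),\qquad v=J/\lambda,\qquad X_0=x_0,\tag{1}$$
which has the same oriented flow lines. For the linear schedule, $v=\tilde b$.

*Proof sketch.* The source–sink balance of BTM is replaced by

> **Divergence condition with killing:**
> $$\nabla\cdot J=\gamma-[k].\tag{2}$$

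Thus $J$ is the current of the flow (1) killed at rate $[k]/\lambda$. The trajectories that survive for a long time reach the atoms in nearly the right proportions. The sampler does not kill, so it is biased when survival probabilities differ between trajectories.

We construct an estimator $\hat a(x)$ of the noise level such that $-\log\hat a(X_t)$ grows at rate at most one, up to a small source term. Survival until $\hat a=\alpha$ then has probability at most about $c(\alpha)$. An interpolant heading to $y_j$ has $\hat a\le\alpha$ once its true noise level is about $\alpha p_j^{1/d}$. Comparing the two facts gives $\tilde p_j\ge p_j^{1+\kappa/d}$, up to errors with a small sum. Jensen's inequality finishes the argument. Appendices A and B give the proof. ∎

### 2.3 The relay construction

> **Theorem 3 (Collapse onto a light atom).** Fix a schedule satisfying Assumption 2, and $R,\varepsilon>0$. For all large $d$ and every $\omega\in[1/d,1]$, there is a target with $K=\Delta=1$, at most $e^{Rd}$ atoms, and entropy at most $\omega Rd+\log2$, one of whose atoms satisfies
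> $$p_*\le\varepsilon\omega,\qquad\tilde p_*\ge\omega\bigl(1-e^{-\kappa R}-\varepsilon\bigr).$$

Taking $\omega=1$ and using Theorem 2, the worst bias over targets with at most $N=e^{Rd}$ atoms is $1-N^{-\kappa/d}+o(1)$.

*Proof sketch.* We place $m$ random codes along an axis, followed by one atom. Until the noise is small enough to identify a codeword, each code acts like a Gaussian. Its interpolants form a thin stream in the half-plane of axial position and distance to the axis.

Flow lines in a plane cannot cross, so two crossing streams of equal flux exchange their trajectories. We arrange for each stream to cross the next shortly before its codewords become identifiable. At the crossing the streams have the same radius, but their noise levels differ by a factor close to $e^{R}$. Since EqM weights flux by $c(a)$, the fluxes are equal when the second stream has about $e^{-\kappa R}$ times the mass of the first.

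We therefore choose nearly geometric masses. The trajectories of the first stream have mass about $1-e^{-\kappa R}$. They are handed from each stream to the next, and end at the last atom. Appendix C gives the proof. ∎

**Remark 1 (Role of the schedule).** The exchanges take place at arbitrarily small noise levels. Keeping $c$ constant over most of the path, as the truncated schedule does, therefore leaves the leading term of the worst case unchanged.

### 2.4 Low-dimensional targets

In this subsection $c(a)=a^\kappa$ and $d\ge d_0(K)$. The proofs are in Appendix D.

> **Proposition 1 (Subspaces and two atoms).** Under Assumption 1, suppose that the atoms lie in an affine subspace $\mathcal V$ of codimension at least two. Started from the density proportional to $\operatorname{dist}(x,\mathcal V)^{-\kappa}\gamma(x)$, the EqM flow has endpoint law exactly $\mu_1$.
>
> Started from $\gamma$, with equal weights at $(\sqrt d/2,0,\dots,0)$ and $(\sqrt d,0,\dots,0)$, it satisfies $\liminf_d\sqrt d\,\operatorname{Bias}(\mu_1)\ge c_0\kappa$ for a universal $c_0>0$.

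The next result covers the manifold targets of Lee et al. of dimension at most $d/2$.

> **Proposition 2 (Manifold targets at finite time).** Let $\mu_1$ be supported in the ball of radius $K\sqrt d$. Suppose that, for some $n\le d/2$ and $\Lambda,\Lambda'\ge1$,
> $$(r/\Lambda)^n\le\mu_1(B(y,r))\le\Lambda'r^n\qquad(y\in\operatorname{supp}\mu_1,\ 0<r\le1).$$
> Let $\mathcal E$ be an independent exponential time of rate $\kappa$. For every $t\ge0$, the flow (1) started from $\gamma$ satisfies
> $$\operatorname{TV}\bigl(X_{t+\mathcal E},\,I_{\exp(-t-\mathcal E)}\bigr)\le C\kappa\Bigl(\frac1{\sqrt d}+\frac{(n+1)(t+\log(\Lambda d))}d\Bigr),$$
> where $C$ depends only on $K$.

## 3 Concluding remarks

On bounded, separated atomic targets in high dimension, the BTM correction changes the endpoint law by a constant amount only if the entropy is at least of order $d$. At entropy $Rd$, the largest possible change tends to $1-e^{-\kappa R}$. This is consistent with the large planar effect and the small ImageNet effect found by Lee et al. Our results concern population fields in continuous time, and do not predict the FID of a trained network.

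**Open directions.** We have not determined the leading constant when $H=O(\sqrt d)$, and our lower bound of order $d^{-1/2}$ covers only power schedules. We also do not know whether the separation term in Theorem 2 can be removed.

## References

- M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
- M. G. Crandall and J. Zhang. Another way to say harmonic. *Trans. Amer. Math. Soc.* 355, 2003.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59, 2013.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39, 1993.
- Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. P. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.
- C.-K. Lee, F. Coeurdoux, Y. Chen, S. Tang, P. Potaptchik, Y. Du, M. S. Albergo and E. Vanden-Eijnden. Beckmann Transport Models: From autonomous flows to one-step maps. arXiv:2608.01692, 2026.
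- P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 1986.
- J. Lin, M. Drieux, J. Y. Huang, S. Dandapanthula and N. M. Boffi. Equilibrium Flow Maps. arXiv:2612.10110, 2026.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. ICLR, 2023.
- M. Sahraee-Ardakan, M. Delbracio and P. Milanfar. The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428, 2026.
- Q. Sun, Z. Jiang, H. Zhao and K. He. Is noise conditioning necessary for denoising generative models? ICML, 2025.
- R. Wang and Y. Du. Equilibrium Matching: Generative modeling with implicit energy-based models. arXiv:2510.02300, 2025.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21, 1975.
- Y. Xu, Z. Liu, Y. Tian, S. Tong, M. Tegmark and T. Jaakkola. PFGM++: Unlocking the potential of physics-inspired generative models. ICML, 2023.

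## A The EqM flow as a killed transport

In Appendices A and B, $d\ge d_0(K)$ and constants $C\ge1$ depend only on $K$. Assumption 2 gives, for $a\le1$ and $r\ge0$,
$$a\le c(a)\le1,\qquad c(ae^{-r})\ge e^{-\kappa r}c(a),\qquad c(0+)=0,\qquad\int\lambda\,dx=\int_0^1c(a)\frac{da}a<\infty.$$

Let $\Omega=\mathbb R^d\setminus\operatorname{supp}\mu_1$ and $u=(1-a)/a$. Then $\phi=\phi_{a,y}(x)=a^{-d}\gamma(x-uz)$, and differentiation gives
$$a\nabla\phi=(uz-x)\phi,\qquad a^2\partial_a\phi=(u|z|^2-x\cdot z-da)\phi=a\,\nabla\cdot(z\phi).\tag{3}$$
Here $da$ in the middle expression is the product of $d$ and $a$. On compact subsets of $\Omega$, $\phi$ and its derivatives vanish faster than any power of $a$ as $a\to0$. Hence $\lambda$ and $J$ are smooth on $\Omega$.

Integrating $c\,\partial_a\phi$ by parts gives (2). Integrating $ac\,\partial_a\phi$ by parts gives
$$x\cdot J=[u|z|^2]-\gamma-[(d-1-k)a].\tag{4}$$

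**Lemma 1 (Trapping balls).** Let $\Delta_j=\min_{i\ne j}|y_i-y_j|$. There is $\epsilon_0=\epsilon_0(K)>0$ such that $\mathcal B_j$ contains the closed ball about $y_j$ of radius
$$r_j=\epsilon_0\,p_j^{1/(d-2)}\Delta_j^2/\sqrt d\le\sqrt d.$$
The flow (1) is complete on $\Omega$, and its forward orbits are bounded.

*Proof.* Write $\lambda=\sum_jp_j\lambda_j$ and $x=y_j+re$ with $|e|=1$. The substitution $w=r/a$ gives
$$\lambda_j(x)=r^{-d}\int_r^\infty c(r/w)\,w^{d-1}\gamma(y_j+we)\,dw.\tag{5}$$
For an upper bound, use $|y_j+we|^2\ge w^2/2-K^2d$. For a lower bound when $r\le\sqrt d$, keep only $w\in[\sqrt d,2\sqrt d]$ and use $c(r/w)\ge r/w$. This gives, respectively,
$$r\lambda_j\le C^d\sqrt d\,(\sqrt d/r)^{d-1},\qquad r\lambda_j\ge C^{-d}\sqrt d\,(\sqrt d/r)^{d-2}.$$
Since $\Delta_j\le2K\sqrt d$, a small $\epsilon_0$ ensures that $r_j\le\min(\sqrt d,\Delta_j/2)$ and
$$p_jr\lambda_j>\sum_{i\ne j}p_i|y_i-x|\lambda_i\qquad(0<r\le r_j).$$
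So $v\cdot(x-y_j)<0$ on the punctured ball, and orbits in that ball converge to $y_j$.

The same bounds give $|v|=O(r)$ as $r\to0$, so no atom is reached in finite forward or backward time. Finally, $v(x)+x$ lies in the convex hull of the atoms. This rules out blow-up and bounds the forward orbits. ∎

Define the killing rate $\bar k=[k]/\lambda\le1$ and the survival weight $S_t=\exp\bigl(-\int_0^t\bar k(X_{t'})\,dt'\bigr)$.

**Lemma 2 (Occupation identity).** For every measurable $f\ge0$,
$$\int f\lambda\,dx=\mathbb E\int_0^\infty S_t\,f(X_t)\,dt.\tag{6}$$

*Proof.* By (2) and Liouville's formula,
$$\frac d{dt}\,\frac{\lambda(X_t)\det DX_t}{S_t}=\frac{\gamma(X_t)\det DX_t}{S_t}.$$
Let $Q_t\rho$ be the density of the pushforward of $S_t\rho\,dx$ by $X_t$. Integrating the last identity gives $\lambda=Q_T\lambda+\int_0^TQ_t\gamma\,dt$. It remains to show that $\|Q_T\lambda\|_1=\int S_T\lambda\,dx\to0$.

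Choose $a_0$ with $k\ge\kappa/2$ on $(0,a_0)$. On a bounded set, the contribution of $a\ge a_0$ to $\lambda$ is bounded above, and that of $a<a_0$ is bounded below. Thus $\bar k$ has a positive lower bound on each forward orbit. So $S_T\to0$ pointwise, and dominated convergence applies. ∎

## B Proof of the entropy bound

Set $L=2K\sqrt d$, $\delta=e^{-21}L^{-2}$ and $q=1/(u+\delta)$. Define
$$U=[aq],\qquad U_0=(2\pi e)^{-d/2},\qquad\hat a=(U_0/U)^{1/(d+1)}.$$

**Lemma 3 (Speed limit).** At points of $\Omega$ with $|x|\le L$,
$$J\cdot\nabla\log U\le(d+1)\lambda+\gamma.$$

*Proof.* *Step 1: The main cancellation.* By (3), $\nabla U=J-\delta[qz]-[q]x$. Cauchy–Schwarz gives $|J|^2\le[q]\,[(u+\delta)|z|^2]$. When we substitute (4), the terms $[q][u|z|^2]$ cancel, leaving
$$J\cdot\nabla U\le(d-1)[q][a]+\delta\bigl([q][|z|^2]+[|z|][q|z|]\bigr)+[q]\gamma.\tag{7}$$
Since $q$ increases with $a$, Chebyshev's association inequality gives $[q][a]\le\lambda U$. The same inequality holds for each fixed $y$.

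*Step 2: The terms with $\delta$.* We have $|z|\le2L$. Fix $y$, and normalize $c\,\phi\,da/a$ to a probability measure. In the variable $u$, its density is proportional to
$$c\bigl(1/(1+u)\bigr)(1+u)^{d-1}\gamma(x-uz).$$
When $u|z|\ge3L$, the logarithmic derivative of this density is at most $d/u+L|z|-u|z|^2\le-L|z|$. Hence $u|z|$ has mean at most $4L$, and $|z|/a=|z|+u|z|$ has mean at most $6L$. By Jensen's inequality, $|z|$ is at most $6L$ times the mean of $a$.

It follows that $[|z|^2]\le12L^2[a]$. Association for fixed $y$ also gives $[q|z|]\le6LU$. The middle term of (7) is therefore at most $24\delta L^2\lambda U\le\lambda U$.

*Step 3: The source term.* For $u\le L^{-2}$ we have $\gamma(x-uz)\ge e^{-3}\gamma(x)$. Using $c(a)\ge a$,
$$U\ge e^{-3}\gamma\int_0^{L^{-2}}\frac{du}{u+\delta}\ge21e^{-3}\gamma\ge\gamma.$$
Also $(1-a)q\le1$, so $[q]\le U+\lambda$. Therefore $[q]\gamma\le U\gamma+\lambda U$. Insert the three bounds in (7). ∎

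**Lemma 4 (Accuracy of the estimator).** Let $V=\bigl||x_0|^2-d\bigr|$ and $a\in(0,1]$.

1. If $|x|\ge L$, then $\hat a(x)>1$.
2. For $r\ge0$, $\ \mathbb P\bigl(\log(a/\hat a(I_a))>r\bigr)\le Ce^{-r\sqrt d}$.
3. On the event $x_1=y_j$, $\ \hat a(I_a)^{d+1}\le Cd\,e^{CV}p_j^{-1}a^{d-3}$.

*Proof.* (1) Here $|x-uz|\ge\sqrt d\,(1+1/a)$. With $\log(1/a)\le1/a-1$, this gives $\phi\le(2\pi)^{-d/2}e^{-2d}$. Hence $U\le\delta^{-1}e^{-3d/2}U_0<U_0$.

(2) Put $Z=\delta\,U(I_a)/\phi_{a,x_1}(I_a)$. Then $\mathbb EZ=\delta\int U\,dx\le1$, and
$$(a/\hat a)^{d+1}\le\delta^{-1}Z\,e^{(d-|x_0|^2)/2}.$$
The event in question forces $Z>\delta e^{dr/2}$ or $|x_0|^2<d-dr$. By Markov's inequality, the first has probability at most
$$\min(1,\delta^{-1}e^{-dr/2})\le\delta^{-2/\sqrt d}e^{-r\sqrt d}\le Ce^{-r\sqrt d}.$$
By the Chernoff bound, the second has probability at most $e^{-dr^2/4}\le e^{1-r\sqrt d}$.

(3) In the integral defining $U(I_a)$, keep only $y_j$ and the levels $a'\in[a/(1+1/d),a]$. The argument of $\gamma$ is then within $|x_0-y_j|/d$ of $x_0$, so its squared norm is at most $d+C(1+V)$. Both $c(a')$ and $q(a')$ are at least $a'$. Thus $U(I_a)\ge p_ja^{3-d}U_0e^{-C(1+V)}/(2d)$. ∎

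**Lemma 5 (Survival bound).** Let $W_t=S_t/c(\hat a(X_t))$ and $W^*=\sup_{t\ge0}W_t$. Then $W^*\ge1$ and $\mathbb E(W^*-1)\le C\kappa/\sqrt d$.

*Proof.* Put $g=1/c(\hat a)\ge1$. For almost every $t$,
$$\frac d{dt}\log W_t=\frac{k(\hat a)}{d+1}\,v\cdot\nabla\log U-\bar k\le k(\hat a)-\bar k+\frac{\kappa\gamma}{d\,\lambda}.$$
For $|X_t|\le L$ this is Lemma 3. Elsewhere $k(\hat a)=0$, by Lemma 4(1). Integrating the positive part of $\dot W_t$ and using (6),
$$\mathbb EW^*\le\Bigl(1+\frac\kappa d\Bigr)\mathbb Eg(x_0)+\int_0^1\mathbb E\Bigl\{\frac{c(a)}{c(\hat a(I_a))}\bigl(k(\hat a(I_a))-k(a)\bigr)_+\Bigr\}\frac{da}a.$$

By Lemma 4(2), for every $a$ the variable $\log(a/\hat a(I_a))$ is stochastically dominated by $Y=(\log C+\mathcal E_1)/\sqrt d$, where $\mathcal E_1$ is standard exponential. Taking $a=1$ gives $\mathbb Eg(x_0)\le\mathbb Ee^{\kappa Y}$. Since $k$ is monotone, the integral is at most
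$$\mathbb E\Bigl\{e^{\kappa Y}\int_0^1\bigl(k(ae^{-Y})-k(a)\bigr)\frac{da}a\Bigr\}\le\kappa\,\mathbb E(Ye^{Y}).$$
The inner integral telescopes in the variable $\log a$. Finally, $\mathbb Ee^{\kappa Y}-1\le\kappa\,\mathbb E(Ye^Y)\le C\kappa/\sqrt d$. ∎

*Proof of Theorem 2.* Let $\alpha_j=r_j/L\le1$ and $A_j=\mathcal B_j\cap\{\hat a\le\alpha_j\}$. We estimate the mass killed in $A_j$ in two ways.

*Step 1: Along the flow.* Let $t_*$ be the first time at which $\hat a(X_t)\le\alpha_j$. If it is finite, then
$$\int_{t_*}^\infty\bar k(X_t)S_t\,dt\le S_{t_*}\le W^*c(\alpha_j).$$
Since $\mathcal B_j$ is invariant, (6) gives
$$\int_{A_j}[k]\,dx\le c(\alpha_j)\,\mathbb E\bigl(W^*;\,x_0\in\mathcal B_j\bigr).$$

*Step 2: Along the interpolant.* With the constant of Lemma 4(3), set
$$\Theta_j=\frac{\log(1/p_j)+4\log(1/\alpha_j)+\log(Cd)+CV}{d-3}.$$
Suppose that $x_1=y_j$ and $a\le\alpha_je^{-\Theta_j}$. Then $\hat a(I_a)\le\alpha_j$. Also $|I_a-y_j|\le aLe^{V/d}\le r_j$, so $I_a\in A_j$. Consequently,
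$$\int_{A_j}[k]\,dx=\int_0^1c'(a)\,\mathbb P(I_a\in A_j)\,da\ge p_j\,\mathbb E\,c(\alpha_je^{-\Theta_j})\ge p_j\,c(\alpha_j)\,e^{-\kappa\mathbb E\Theta_j}.$$

*Step 3: Summation.* The two steps give
$$\tilde p_j\ge p_je^{-\kappa\mathbb E\Theta_j}-\mathbb E(W^*-1;\,x_0\in\mathcal B_j).$$
The basins are disjoint, so Lemma 5 and Jensen's inequality yield
$$\operatorname{Bias}(\mu_1)\le1-\exp\Bigl(-\kappa\sum_jp_j\mathbb E\Theta_j\Bigr)+\frac{C\kappa}{\sqrt d}.$$
We have $\mathbb EV\le\sqrt{2d}$ and $\log(1/\alpha_j)\le\log(1/p_j)/(d-2)+\log(Cd/\Delta^2)$. A volume comparison gives $H\le\log N\le d\log(Cd/\Delta)$. Therefore
$$\sum_jp_j\mathbb E\Theta_j\le\frac Hd+C\Bigl(\frac1{\sqrt d}+\frac{\log(1/\Delta)}d\Bigr).$$
The theorem follows from $1-e^{-x-y}\le1-e^{-x}+y$ for $x,y\ge0$. ∎

## C Proof of the relay construction

We prove Theorem 3 with $4\varepsilon$ in place of $\varepsilon$, assuming $\varepsilon<1$. All parameters are fixed before $d\to\infty$, and constants may depend on them. Estimates are uniform in $\omega$. A quantity is *negligible* if it decays faster than every power of $d$.

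Write $x=(\xi,x')\in\mathbb R\times\mathbb R^{d-1}$ and $\tau=\xi/\sqrt d$. A superscript $1$ denotes the first component of a vector, and $G$ is standard Gaussian in $\mathbb R^{d-1}$.

*Step 1: The streams.* Choose $\Gamma>1$ with $R':=\log\frac\Gamma{\Gamma-1}<R$, an integer $m$, and $\ell\in(0,1)$. Put $\theta_i=\ell^i$ for $1\le i\le m$, and $\theta_{m+1}=0$. Define
$$\eta_i=\frac1{2+\theta_i},\qquad\sigma_i=\eta_i\theta_i\sqrt{2\Gamma-1},\qquad\Sigma_i(a)=\sqrt{a^2+(1-a)^2\sigma_i^2}.$$
If $x_1=(\eta_i\sqrt d,\sigma_iG)$, then the pair $(\tau,|x'|/\sqrt d)$ at $x=I_a$ concentrates at $((1-a)\eta_i,\Sigma_i(a))$. Deviations of any fixed size have exponentially small probability, uniformly in $a$.

For $0<\tau<1/2$, write $w=1/\tau-2$. The noise level and radius of stream $i$ at position $\tau$ are
$$a_i(\tau)=1-\frac\tau{\eta_i}=\tau(w-\theta_i),\qquad\varrho_i(\tau)=\Sigma_i(a_i(\tau))=\tau\sqrt{w^2-2w\theta_i+2\Gamma\theta_i^2}.$$
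We use these formulas for $\tau>\eta_i$ as well.

We have $\varrho_i<\varrho_{i+1}$ exactly when $w>w_i:=\Gamma(\theta_i+\theta_{i+1})$. Let $\tau_i=1/(2+w_i)$ for $1\le i\le m$, and put $\tau_0=0$ and $\tau_{m+1}=1/2$. These numbers increase with $i$. On $(\tau_{i-1},\tau_i)$, the minimum $\varrho_*=\min_{i'}\varrho_{i'}$ is attained only by $\varrho_i$.

For $i\le m$, the ratio $\Sigma_i(a)/a$ decreases in $a$, and it equals $e^{R'}$ at the level corresponding to $w=\Gamma\theta_i\le w_i$. Fix $R''\in(R',R)$. By continuity, there is $\tau_i'\in(\tau_i,\eta_i)$ such that
$$\sup_{a_i(\tau_i')\le a\le1}\log\bigl(\Sigma_i(a)/a\bigr)<R''.\tag{8}$$
Call the levels $a\ge a_i(\tau_i')$ *early* for stream $i$, and the other levels *late*.

*Step 2: The target.* Define masses $P_1,\dots,P_{m+1}$ of sum one by matching the fluxes at the crossings:
$$P_{i+1}\,c(a_{i+1}(\tau_i))=P_i\,c(a_i(\tau_i)).$$
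Set $\psi(\tau)=P_i\,c(a_i(\tau))$ on $[\tau_{i-1},\tau_i]$. Then $\psi$ is positive, nonincreasing and locally Lipschitz on $[0,1/2)$, with $\psi(0)=P_1$.

As $\ell\to0$, both levels $a_i(\tau_i)$ and $a_{i+1}(\tau_i)$ tend to zero, and their ratio tends to $e^{-R'}$. Hence $P_{i+1}/P_i\to e^{-\kappa R'}$. Take $R'$ close to $R$, then $m$ large, then $\ell$ small, so that
$$P_1\ge1-e^{-\kappa R}-\varepsilon,\qquad P_{m+1}\le\varepsilon,\qquad4(R+1)\max_i\sigma_i^2\le\tfrac34.$$

Let $M=\lfloor e^{Rd}/(m+2)\rfloor$. The target consists of:

- for each $i\le m$, a code of $M$ independent copies of $(\eta_i\sqrt d,\sigma_iG)$, each of weight $\omega P_i/M$;
- the atom $y_*=(\sqrt d/2,0)$, of weight $\omega P_{m+1}$;
- if $\omega<1$, the atom $y_\circ=(\sqrt d,0)$, of weight $1-\omega$.

The bounds on the number of atoms, the entropy and $p_*$ are immediate. With probability $1-o(1)$, every sampled $G$ has $|G|^2\le4(R+1)d$, because $\mathbb P(|G|^2>t)\le2^{d/2}e^{-t/4}$. Two given points of one code are within distance one with probability at most $e^{-\frac12d\log d+O(d)}$. Different groups have first coordinates at distance of order $\sqrt d$. So $K=\Delta=1$ with probability $1-o(1)$.

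*Step 3: The channel.* Choose $\tau_->0$ with $2\tau_-<\min(\tau_1,1/4)$ and $\psi(2\tau_-)\ge P_1-\varepsilon$. For $\tau_+\in(\max(\tau_m,1/4),1/2)$, let
$$\mathcal G=\bigl\{\tau_-\le\tau\le\tau_+,\quad|x'|\le\sqrt d\,(\varrho_*(\tau)+d^{-1/8})\bigr\}.$$
Every other atom is at distance at least $(1/2-\eta_m)\sqrt d$ from $y_*$, and $p_*\ge P_{m+1}/d$. By Lemma 1, the trapping radius of $y_*$ is at least a constant times $\sqrt d$. Since $\varrho_*(\tau_+)=1-2\tau_+$, we can fix $\tau_+$ so that the end face $\mathcal G\cap\{\tau=\tau_+\}$ lies in the basin of $y_*$ for large $d$.

The late part of stream $i$ is a compact curve on which $\varrho_i>\varrho_*$. The stream of $y_\circ$ has radius $1-\tau$, which exceeds $\varrho_*$ on $[\tau_-,\tau_+]$. Therefore, averaging over the codes and conditioning on the group of $x_1$,
$$\mathbb P(I_a\in\mathcal G)\ \text{ is exponentially small at late levels, and at all levels for }y_\circ.\tag{9}$$

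*Step 4: The averaged current.* Condition on the first coordinate $\zeta$ of $x_0$, with $|\zeta|\le d^{1/4}$. An interpolant of stream $i$ has first coordinate $\xi$ at the level
$$a_{i,\zeta}=\frac{a_i(\tau)}{1-\zeta/(\eta_i\sqrt d)}.$$
Averaged over the code, its other coordinates have the density $\gamma_\Sigma$ of $\Sigma G$, where $\Sigma=\Sigma_i(a_{i,\zeta})=\varrho_i(\tau)+O(d^{-1/4})$. Parametrize the path by $\xi$ and apply Gaussian regression to its velocity. Its EqM current is then $c(a_{i,\zeta})J_{i,\zeta}$, where
$$J_{i,\zeta}=\gamma_\Sigma(x')\Bigl(1,\ \frac{\partial_\xi\Sigma}\Sigma\,x'\Bigr).$$

For $i\le m$, take a smooth cutoff $\chi_i$ with values in $[0,1]$, equal to one near $[0,\tau_i']$ and to zero near $[\eta_i,\infty)$. Let $\chi_{m+1}=1$. Write $\langle\cdot\rangle$ for the sum over $i\le m+1$ and the standard Gaussian integral over $|\zeta|\le d^{1/4}$. Set
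$$h_{i,\zeta}(\tau)=\frac{P_i\,\chi_i(\tau)\,c(a_{i,\zeta})}{\psi(\tau)},\qquad\bar J=\omega\psi\,\langle h_{i,\zeta}J_{i,\zeta}\rangle,$$
with $h_{i,\zeta}=0$ where $\chi_i=0$. Let $2\beta$ be the least of the numbers $1/2-\tau_+$ and $\eta_i-\tau_i'$, $i\le m$. We claim that the codes can be chosen with $K=\Delta=1$ and with
$$\int_{\mathcal G}|J-\bar J|\,dx+\int_{\mathcal G}\bigl(\beta\sqrt d\,\lambda-J^1\bigr)_+dx\quad\text{negligible}.\tag{10}$$
By Markov's inequality and Step 2, it suffices to bound the expectation over the codes.

By (9), late levels and $y_\circ$ contribute negligibly to the first integral. For large $d$, the cutoffs affect only late levels. The event $|\zeta|>d^{1/4}$ contributes negligibly to the mean of $J$. It remains to compare each code with its mean at an early level $a$.

Let $\bar\phi=\mathbb E_y\phi_{a,y}$ and $\iota=\log(\phi_{a,y}/\bar\phi)$. At $(y,x)=(x_1,I_a)$,
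$$\iota=(d-1)\log\frac{\Sigma_i(a)}a+\frac12\Bigl(\frac{|I_a'|^2}{\Sigma_i(a)^2}-|x_0'|^2\Bigr).$$
Both terms in parentheses have law $\chi^2_{d-1}$. By (8), $\mathbb P(\iota>R''d)$ is exponentially small, uniformly over early levels.

Split $f(y,x)=a^{-1}(y-x)\phi_{a,y}(x)$ according to whether $\iota>R''d$. Use the triangle inequality on the part where it is. The empirical mean of the other part has variance at most
$$M^{-1}e^{R''d}\,\bar\phi(x)\ \mathbb E_y\bigl(a^{-2}|y-x|^2\phi_{a,y}(x)\bigr).$$
Cauchy–Schwarz in $x$ now gives
$$\mathbb E\int\Bigl|\frac1M\sum_{n=1}^Mf(y_n,x)-\mathbb E_yf(y,x)\Bigr|dx\le2\,\mathbb E\bigl(|x_1-x_0|;\,\iota>R''d\bigr)+\Bigl(\frac{e^{R''d}\,\mathbb E|x_1-x_0|^2}M\Bigr)^{1/2}.$$
Both terms are exponentially small.

The second integrand in (10) is at most $[(\beta\sqrt d-z^1)_+]$. On $\mathcal G$, a contribution requires a code $i\le m$ and $\tau>\tau_i'+\beta$, and it has size $O(\sqrt d)$. This event has exponentially small probability at early levels by concentration, and at late levels by (9). Since $\int_0^1c(a)\,da/a<\infty$, the claim follows. We fix such codes from now on.

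*Step 5: An approximately conserved quantity.* Let $r=|x'|$ and $F_{i,\zeta}(x)=\mathbb P(\Sigma|G|\le r)$. Let $A(r)$ be the area of the sphere of radius $r$ in $\mathbb R^{d-1}$. In the coordinates $(\xi,r)$,
$$J_{i,\zeta}=A(r)^{-1}\bigl(\partial_rF_{i,\zeta},\,-\partial_\xi F_{i,\zeta}\bigr).\tag{11}$$
Hence $J_{i,\zeta}\cdot\nabla F_{i',\zeta'}$ changes sign when the two index pairs are exchanged. Define
$$\Xi=\langle h_{i,\zeta}F_{i,\zeta}\rangle.$$
This is the flux of $\bar J$ inside radius $r$, divided by $\omega\psi$. The antisymmetric double sum vanishes, so almost everywhere
$$\bar J\cdot\nabla\Xi=\bar J^1\,\langle F_{i,\zeta}\,\partial_\xi h_{i,\zeta}\rangle.$$
Since $\bar J^1\ge0$ and $\int\bar J^1dx'\le\omega$,
$$\int_{\mathcal G}|\bar J\cdot\nabla\Xi|\,dx\le\omega\int_{\tau_-}^{\tau_+}\Bigl\langle|\partial_\tau h_{i,\zeta}|\,\sup_{\mathcal G_\tau}F_{i,\zeta}\Bigr\rangle d\tau,$$
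where $\mathcal G_\tau$ is the slice of $\mathcal G$ at $\tau$.

The derivatives $\partial_\tau h_{i,\zeta}$ are uniformly bounded, because the cutoffs and the bound $\tau\le\tau_+$ keep the noise levels away from zero. Fix $\tau\in(\tau_{i-1},\tau_i)$. For stream $i$,
$$\partial_\tau\log h_{i,\zeta}=\bigl(k(a_{i,\zeta})-k(a_i)\bigr)\,\partial_\tau\log a_i.$$
This tends to zero for all but countably many $\tau$, since $k$ is monotone. Every other stream has radius larger than $\varrho_*(\tau)$, so the supremum of its $F$ over $\mathcal G_\tau$ tends to zero. By dominated convergence, $\int_{\mathcal G}|\bar J\cdot\nabla\Xi|\,dx=o(\omega)$.

On $\mathcal G$ we have $|\nabla\Xi|=O(1)$. Indeed, the density of $|G|$ is bounded uniformly in $d$, $\Sigma$ is bounded below, $r=O(\sqrt d)$, and $\partial_\xi\Sigma=O(d^{-1/2})$. Combining this with (10) gives
$$\int f_0\,\lambda\,dx=o(\omega),\qquad f_0:=\mathbf 1_{\mathcal G}\Bigl(|v\cdot\nabla\Xi|+\bigl(\beta-v^1/\sqrt d\bigr)_+\Bigr).\tag{12}$$

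On the lateral boundary of $\mathcal G$, the innermost stream has $h_{i,\zeta}=1+o(1)$, and $r/\Sigma-\sqrt d$ is at least a constant times $d^{3/8}$. Therefore
$$\Xi\ge1-o(1)\quad\text{uniformly on the lateral boundary}.\tag{13}$$

*Step 6: Entering and crossing the channel.* Every atom has first coordinate at least $\sqrt d/3$. So trajectories satisfy $\dot\tau\ge1/12$ whenever $\tau\le1/4$. Let
$$\mathcal D=\mathcal G\cap\{\tau\le2\tau_-,\ \Xi\le1-\varepsilon\}.$$
The function $\Xi$ increases with $r$ from zero. By (11) and (13), the flux of $\bar J$ through each slice of $\mathcal D$ equals $\omega\psi(\tau)(1-\varepsilon)$. A trajectory crosses the slab $\tau_-\le\tau\le2\tau_-$ at most once. Hence (6) and (10) give
$$\mathbb P(X\text{ visits }\mathcal D)\ge\frac1{\tau_-\sqrt d}\int_{\mathcal D}J^1dx\ge\omega\bigl((1-\varepsilon)(P_1-\varepsilon)-o(1)\bigr).$$
Such a visit occurs by time $15$ unless $\tau(x_0)<-1$, which has negligible probability.

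Put $T=15+1/\beta$. Since $S_t\ge e^{-t}$, equations (6) and (12) and Markov's inequality show that
$$\int_0^Tf_0(X_t)\,dt\le\varepsilon/2$$
outside an event of probability $o(\omega)$. By (6), almost every trajectory spends no time in the null set where $\Xi$ is not differentiable, so the chain rule applies.

Consider a trajectory that satisfies this bound and visits $\mathcal D$ at a time $t_1\le15$. While it stays in $\mathcal G$ and $t\le T$,
$$\Xi(X_t)\le1-\varepsilon/2,\qquad\tau(X_t)\ge\beta(t-t_1)-\varepsilon/2.$$
By (13), it cannot reach the lateral boundary. It cannot leave through $\tau=\tau_-$, where $\dot\tau>0$. It therefore reaches the end face by time $T$, and converges to $y_*$. For large $d$, this proves
$$\tilde p_*\ge\omega\bigl(1-e^{-\kappa R}-4\varepsilon\bigr).\qquad∎$$

## D Low-dimensional targets and the worst case

*Proof of Proposition 1.* *Step 1: The tilted source.* Let $D(x)=\operatorname{dist}(x,\mathcal V)$. Since $v(x)+x\in\mathcal V$, we have $D(X_t)=e^{-t}D(x_0)$. Also $D(I_a)=aD(x_0)$ and $S_t=e^{-\kappa t}$.

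Apply (6) to $f=\kappa\epsilon^{-\kappa}\mathbf 1_{\mathcal B_j}\mathbf 1_{\{D\le\epsilon\}}$ and substitute $a=\epsilon b$:
$$\mathbb E\int_0^{1/\epsilon}\kappa b^{\kappa-1}\mathbf 1_{\{bD(x_0)\le1\}}\mathbf 1_{\mathcal B_j}(I_{\epsilon b})\,db=\mathbb E\bigl(\max(\epsilon,D(x_0))^{-\kappa};\,x_0\in\mathcal B_j\bigr).$$
By Lemma 1, $\mathbf 1_{\mathcal B_j}(I_{\epsilon b})\to\mathbf 1_{\{x_1=y_j\}}$ as $\epsilon\to0$. The codimension assumption gives $\mathbb ED(x_0)^{-\kappa}<\infty$. Dominated convergence yields the first claim:
$$p_j\,\mathbb ED(x_0)^{-\kappa}=\mathbb E\bigl(D(x_0)^{-\kappa};\,x_0\in\mathcal B_j\bigr).\tag{14}$$

*Step 2: Two atoms.* Use the coordinates $(\xi,r)$ of Appendix C. Orbits off the axis are ordered graphs over $r>0$. They solve
$$\frac{d\xi}{dr}=\frac{\xi-\bar y(\xi,r)}r,\qquad\bar y\in[\sqrt d/2,\sqrt d].$$
Every orbit has $\liminf_{t\to\infty}\xi\ge\sqrt d/2$. So an orbit below one that converges to $y_1=(\sqrt d/2,0)$ also converges to $y_1$. Both basins have positive measure. Up to a null set, therefore, $\mathcal B_1=\{\xi<\vartheta(r)\}$ for some orbit $\vartheta$.

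Let $\Phi$ be the standard normal distribution function, let $r_0=|x_0'|$, and put $Y_d=\sqrt d\,\bigl(r_0^{-\kappa}/\mathbb Er_0^{-\kappa}-1\bigr)$. By (14),
$$\sqrt d\,\bigl(\tfrac12-\tilde p_1\bigr)=\mathbb E\bigl(Y_d\,\Phi(\vartheta(r_0))\bigr).$$
The moments of the chi distribution show that $Y_d$ is bounded in $L^2$, so $\tilde p_1\to1/2$. By the central limit theorem, $(r_0-\sqrt d,Y_d)$ converges in law to $(Z,-\kappa Z)$, where $Z\sim\mathcal N(0,1/2)$.

The values $\vartheta(\sqrt d)$ are bounded in $d$. Otherwise the differential equation would force $\tilde p_1\to0$ or $1$ along a subsequence. Hence any subsequence has a further subsequence on which $\vartheta(\sqrt d+\cdot)$ converges locally uniformly. The limit $\vartheta_\infty$ has slopes in $[-1,-1/2]$. Gaussian integration by parts gives
$$\sqrt d\,\bigl(\tfrac12-\tilde p_1\bigr)\to-\kappa\,\mathbb E\bigl(Z\,\Phi(\vartheta_\infty(Z))\bigr)\ge\frac\kappa4\,\mathbb E\,\Phi'(\vartheta_\infty(Z)).$$
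Since $\vartheta_\infty$ is $1$-Lipschitz and $\mathbb E\Phi(\vartheta_\infty(Z))=1/2$, the value $|\vartheta_\infty(0)|$ is bounded by a universal constant. The last expectation therefore has a universal positive lower bound. ∎

*Proof of Proposition 2.* The lower mass bound makes the support Lebesgue-null. By (5), the contribution of a point $y$ to $\lambda$ is comparable to $|z|^{\kappa-d}$ on bounded sets, with constants that may depend on $d$. At a small distance $r$ from the support, summing over dyadic shells gives $\lambda\gtrsim r^{n+\kappa-d}$ and $[|z|]\lesssim r^{1+n+\kappa-d}$. So $|v|=O(r)$, and the flow is complete on $\Omega$. Lemmas 2, 3, 4(1)–(2) and 5 did not otherwise use atomicity, and they remain valid.

In the proof of Lemma 4(3), we may keep all $y\in B(x_1,a/\sqrt d)$. This moves the argument of $\gamma$ by at most a further $2/\sqrt d$. The conclusion thus holds with $p_j$ replaced by $(a/(\Lambda\sqrt d))^n$. With $\alpha=e^{-t}$, we get $\hat a(I_a)\le\alpha$ whenever $a\le\alpha e^{-\Theta}$, where
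$$\Theta=\frac{(n+4)t+n\log(\Lambda\sqrt d)+\log(Cd)+CV}{d-n-3}.$$

For a Borel set $E$, let $A=E\cap\{\hat a\le\alpha\}$. The definition of $\lambda$ gives
$$\kappa e^{\kappa t}\int_A\lambda\,dx\ge\mathbb P\bigl(I_{\exp(-t-\mathcal E)}\in E\bigr)-\mathbb P(\mathcal E<\Theta).$$
Let $t_*$ be the first time at which $\hat a\le\alpha$ along the flow. By (6),
$$\kappa e^{\kappa t}\int_A\lambda\,dx\le\mathbb P(X_{t+\mathcal E}\in E)+\mathbb E\bigl(e^{\kappa(t-t_*)}-1\bigr)_+.$$
Now $\mathbb P(\mathcal E<\Theta)\le\kappa\,\mathbb E\Theta$ and $e^{\kappa(t-t_*)}\le W^*$. Apply Lemma 5 and take the supremum over $E$. ∎

*Proof of Theorem 1.* Both upper bounds follow from Theorem 2. The lower bound in part 2 follows from Proposition 1.

For the lower bound in part 1, pass to a subsequence along which $H_d/d\to h\in[0,\infty]$. If $h>0$, apply Theorem 3 with $\omega=1$ and $R<h$. Then let $\varepsilon\to0$ and $R\uparrow h$.

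If $h=0$, fix $R>0$ and take $\omega=(H_d-\log2)/(Rd)$, which lies in $[1/d,1]$ for large $d$. Theorem 3 gives
$$\liminf_d\frac{\mathsf B_d(H_d)}{\kappa H_d/d}\ge\frac{1-e^{-\kappa R}-2\varepsilon}{\kappa R}.$$
Let $\varepsilon\to0$ and then $R\to0$. ∎
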